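# History Filtering on the Path of Play: Deals for the Price of Hands

Claude

*Autonomous unpublished manuscript*

## Abstract

Search in card games begins by sampling deals that explain the public observations. With $N$ players sharing $n$ cards, there are about $N^n$ deals but far fewer hands. For general policies, finding even one plausible deal is a set partitioning problem, for which the best known algorithms take about $2^n$ steps. That analysis lets an adversary choose the public state, whereas a search algorithm meets the public states produced by play.

We ask what filtering costs on those states, with no restriction on the policies. For up to seven players, we determine the exponent. If there are $M$ possible hands, then $M^{1+o(1)}$ time suffices and $M^{1-o(1)}$ policy queries are necessary. This is about $1.755^n$ for four players and $1.507^n$ for seven. For more players, we obtain a base of at most $1.638$, tending to $\sqrt2$. The main tool is an inequality for public trees, which limits the number of plausible partial deals that any joint policy can create.

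## 1 Introduction

Depth-limited search with imperfect information needs histories from the root of the current subgame. Solinas et al. (2023) call the task of computing them *history filtering*. They characterize when enumeration is efficient, and propose a Markov chain for trick-taking card games (TTCGs), where enumeration is out of reach.

A public belief state in a card game has two very different sizes. It is described by one number per player and hand, but it is a distribution over deals. Bridge has about $6\cdot10^{11}$ hands and $5\cdot10^{28}$ deals. If hands were independent, we could sample each from its owner's range, and only the smaller number would matter. They must be disjoint, however, and fitting them together is a hard combinatorial problem. This raises a question: *can play itself create the hard instances, or is a deal no more expensive to sample than a hand?*

In this work, we study generation for an arbitrary joint policy when the public state is drawn by playing that policy. We first show that nearly one query per hand is necessary, and that the Markov chain of Solinas et al. can need nearly one transition per deal. We then prove a structural property of the public states reached in play, and use it to reduce generation to a search among short random lists of hands. The resulting sampler matches the lower bound in the exponent for up to seven players, which covers the usual table sizes of Oh Hell. It improves exponentially on $2^n$ for every fixed $N\ge3$.

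## 2 Background

This section fixes the class of games and reviews related algorithms.

### 2.1 Card Games with Public Actions

There are $n$ cards and a fixed number $N\ge2$ of players. A **hand** is a set of $k$ cards, where $Nk\le n$. A **deal** is a tuple $x=(x_1,\dots,x_N)$ of disjoint hands. The numbers of hands, of $j$-tuples of disjoint hands, and of deals are
$$M=\binom nk,\qquad D_j=\prod_{i=0}^{j-1}\binom{n-ik}{k},\qquad D=D_N .$$

The deal is uniformly random, and each player sees their own hand. Play then descends a finite **public tree**. At a public state $S$, a designated player $i$ takes a public action $a$ with probability $\pi_i(a\mid x_i,S)$. We set this probability to zero if the action is illegal or the hand is impossible at $S$. Public chance events that are independent of the deal are treated as actions of player 1.

The model includes Oh Hell, with the turned-up card removed first, and Bridge, with exposure of the dummy as a forced action. It excludes private exchanges of cards.

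### 2.2 Ranges and Reach Probabilities

Player $i$'s **range** at $S$ is the function $f_i$ that assigns to a hand $H$ the product of the probabilities, holding $H$, of $i$'s actions in $S$. Set
$$w(x)=\prod_i f_i(x_i),\qquad Z=\sum_{\text{deals }x}w(x).$$
The **reach probability** of $S$ is $P^\pi(S)=Z/D$, and the **joint range** is $\mu_S(x)=w(x)/Z$. Given $S$, a history is determined by its deal.

Algorithms access $\pi$ by querying one hand and public state at a time. Action probabilities are rational, and $t$ bounds both their bit length and the depth of the tree. A query, or a coin flip with rational bias, takes polynomial time. The notation $O^*$ hides factors polynomial in $n$, $t$ and $1/\varepsilon$, where $\varepsilon$ is the error. The degree may depend on fixed constants such as $N$. All ranges can be tabulated in time $O^*(M)$.

### 2.3 Search, Set Partitioning, and Computing Deals

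Richards and Amir (2012) gave a general, exponential-time method for generating information sets. The TTCG Gibbs sampler of Solinas et al. (2023) converges to the joint range, but comes with no bound on its mixing time. Learned belief models (Sokota et al., 2022; Kubíček et al., 2026) scale further, with an accuracy that depends on training.

Worst-case bounds come from exact exponential algorithms. Fast subset convolution (Björklund et al., 2007) gives the sums needed to sample $\mu_S$ in time $O^*(2^n)$. Conversely, let $n=Nk$, and let each player announce whether their hand belongs to a given family. Constructing a history after everyone says yes is the balanced $N$-way partitioning problem. For three players, Pratt (2024) solves it in time $M^{1+o(1)}$ assuming the asymptotic rank conjecture. We know of no unconditional algorithm with base below 2. The recent refutations of the Set Cover Conjecture (Chen et al., 2026; Koana et al., 2026) concern small sets, whereas hands here have linear size.

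Our tools have several precedents. Lemma 1 is a protocol form of the inequalities of Shearer and Finner (1992). Csiszár and Narayan (2008) proved a related entropy inequality for interactive communication. Theorem 2 uses the duality behind the Bondareva–Shapley theorem (Shapley, 1967). The sampler combines isolation (Valiant and Vazirani, 1986; Impagliazzo and Luby, 1989) with the first-witness rule of Karp and Luby (1983). Lemma 2 adapts the separating families of Fomin et al. (2016) and Nederlof and Węgrzycki (2021), and Theorem 5 meets in the middle (Horowitz and Sahni, 1974).

## 3 History Generation on the Path of Play

A **frontier** is a set of public states that every play meets exactly once, such as the states at the end of the third trick. Reach probabilities form a distribution on any frontier.

**Definition 1. (On-path generation)** An *on-path generator with error $\varepsilon$* takes $S$ and query access to $\pi$, and either returns a deal or fails. For every joint policy $\pi$ and frontier $\mathcal F$, its output distribution $\hat\mu_S$ satisfies
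$$\sum_{S\in\mathcal F}P^\pi(S)\,\|\hat\mu_S-\mu_S\|_{\mathrm{TV}}\le\varepsilon .$$

The policy remains adversarial. Players may randomize, use elaborate conventions, and adapt their signals to those of others. Only the public state is averaged over, and our time bounds hold on every input.

The definition also covers a player's private beliefs. Once that player's hand is fixed, the others play an $(N-1)$-player game with $n-k$ cards, in which the first player's actions are chance events.

## 4 Complexity of On-Path Generation

We first show what restricting to the path of play cannot achieve, and then identify the structure it provides. Proofs are given in Section 7.

### 4.1 A Query Lower Bound

In Oh Hell, the leader may play any card, and the others must follow suit if they can. These rules leave enough freedom to encode a whole hand in $o(n)$ tricks.

**Theorem 1.** *Consider Oh Hell with four suits and $k=\Theta(n)$.*

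*(a) Every on-path generator with error $1/2$ makes $M^{1-o(1)}$ policy queries on some input.*

*(b) For some joint policy with full support, the TTCG Gibbs sampler, started from a uniformly random legal history, needs $D^{1-o(1)}$ transitions to reach on-path error $1/2$.*

### 4.2 Structure of the Public States Reached in Play

For a set $J$ of players, let
$$p_J(S)=\mathbb E_x\prod_{i\in J}f_i(x_i),$$
where $x$ is a uniform deal. For deterministic policies, this is the fraction of partial deals to $J$ that explain those players' actions. An instance is difficult when there are many such partial deals and very few can be completed. In other words, $p_J(S)$ is large while $p_{[N]}(S)=P^\pi(S)$ is tiny.

A **fractional partition** assigns weights $\alpha_J\ge0$ to the nonempty sets of players so that $\sum_{J\ni i}\alpha_J=1$ for each $i$.

**Lemma 1.** *For every joint policy, frontier $\mathcal F$ and fractional partition $\alpha$,*
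$$\sum_{S\in\mathcal F}\ \prod_{J:\,\alpha_J>0}p_J(S)^{\alpha_J}\le1 .$$

Duality turns these inequalities into one number per player.

**Theorem 2.** *For every joint policy and frontier, there are numbers $q_i(S)>0$, defined on the reachable states of the frontier, such that*
$$p_J(S)\le\prod_{i\in J}q_i(S)\quad\text{for all }J,\qquad\qquad\sum_S\prod_{i=1}^Nq_i(S)\le2^{N^2}.$$

By Markov's inequality, with probability at least $1-\varepsilon$ the state reached in play satisfies
$$\prod_iq_i(S)\le 2^{N^2}P^\pi(S)/\varepsilon. \tag{1}$$

For comparison, suppose each player announces an independent random hash of their hand, and a wrong hand matches player $i$'s announcement with probability $q_i$. Then a wrong partial deal to $J$ survives with probability $\prod_{i\in J}q_i$. Theorem 2 says that no policy leaves substantially more partial deals than hashes that reveal the same total amount of information.

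## 5 History Generation from Thin Lists

We now turn this structure into an algorithm.

### 5.1 Challenges of On-Path Filtering

Two difficulties remain. First, $\mu_S$ may be nonuniform and spread over exponentially many deals. We subsample each range so that about one deal survives. The right subsampling rates depend on the deal being sought, so we must try many rates without favoring the deals that several of them can find. Second, we must extend partial deals without testing each one against every hand.

### 5.2 The Thinning Sampler

Given lists of hands $L_1,\dots,L_N$, let $L_J$ be the set of tuples of disjoint hands in $\prod_{i\in J}L_i$.

**Definition 2.** Independent random lists are **thin** if there is $\theta\in(0,1]^N$ with
$$\prod_i\theta_i\le 1/D,\qquad\qquad \mathbb E|L_J|\le D_{|J|}\prod_{i\in J}\theta_i\quad\text{for all }J.$$

**Definition 3.** A **solver of cost $T$** takes lists and an advice string from a known set of polynomial size. It returns a deal in $L_{[N]}$ or fails, and has two properties.

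1. If $L_{[N]}$ contains exactly one deal, the solver returns it with probability at least $1/2$, whatever the advice.
2. For every thin distribution of lists, some advice gives expected running time at most $T$.

A **trial** consists of an advice string and a vector $\lambda$ of $N$ powers of two. To **run** it, put each hand $H$ into $L_i$ independently with probability $\lambda_if_i(H)$, omitting $H$ if that number exceeds 1. Then call the solver with a time limit $T'$.

To **replay** a trial with a deal $x$, do the same, but add each $x_i$ to $L_i$ before calling the solver. The replay succeeds if the solver returns $x$ and $\lambda_if_i(x_i)\le1$ for all $i$.

**Level $\ell$** is a sequence containing $R$ copies of every trial with $\prod_i\lambda_i=2^\ell$ and $|\log_2\lambda_i|\le A$ for all $i$. We pad all levels to a common length $W$ with trials that always fail. The parameters $A,B,Q,R,W$ and $T'/T$ are polynomially bounded and are set in the proof.

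> **Algorithm 1: Thinning Sampler**
>
> **input:** public state $S$, joint policy $\pi$
>
> **output:** a deal, or failure
>
> 1. Tabulate the ranges $f_1,\dots,f_N$.
> 2. For $\ell=-B,\dots,B$, make $WQ$ attempts as follows.
>    - Choose $u\in[W]$ uniformly and run trial $u$ of level $\ell$.
>    - If it returns $x$, replay trials $1,\dots,u-1$ with $x$, using fresh randomness.
>    - If all those replays fail, accept and **return** $x$.
> 3. Report failure.

**Theorem 3.** *Given a solver of cost $T$, Algorithm 1 is an on-path generator with error $\varepsilon$ and running time $O^*(M+T)$.*

The sampler computes neither $Z$ nor the numbers $q_i(S)$. Every deal it returns has positive reach probability.

### 5.3 History Construction from Thin Lists

The solver adds players one at a time. To extend partial deals, it draws sets of $s$ cards, called **rooms**. Any hand inside a room fits with any partial deal outside it, so incompatible pairs are never examined.

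**Lemma 2.** *Fix $\eta>0$. Let $\mathcal U$ be a list of $u$-card sets, possibly with repetitions, let $L$ be a list of hands, and let $k\le s\le n-u$. Suppose $K$ pairs in $\mathcal U\times L$ are disjoint. There is an algorithm that reports only disjoint pairs, reports each with probability at least $1-1/(2N)$, and has expected running time*
$$e^{\eta n}\cdot O^*\!\left(1+K+|\mathcal U|\,\frac{\binom{n-u}{k}}{\binom sk}+|L|\,\frac{\binom{n-k}{s-k}}{\binom{n-u-k}{s-k}}\right).$$

Larger rooms make the $\mathcal U$ term cheaper and the $L$ term more expensive. With at most seven players, both terms can be held to $O^*(M)$ at every step. This gives our main result.

**Theorem 4.** *For $2\le N\le7$, every fixed $\eta>0$, and all $n\ge Nk$, there is an on-path generator with error $\varepsilon$ and running time $O^*(M^{1+\eta})$.*

Theorem 1 shows that the exponent 1 is optimal. For larger tables, simpler solvers still improve on subset convolution.

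**Theorem 5.** *For every fixed $N$, there is an on-path generator with error $\varepsilon$ and running time $O^*(M+e^{Nk/e+k})$. If $n=Nk$, there is also one with running time $O^*(M\,2^{n/2})$.*

| Players | 3 | 4 | 5 | 6 | 7 | $N\ge8$ | $N\to\infty$ |
|---|---|---|---|---|---|---|---|
| Enumeration | 3 | 4 | 5 | 6 | 7 | $N$ | $\infty$ |
| Subset convolution | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| Thinning sampler | **1.890** | **1.755** | **1.650** | **1.570** | **1.507** | 1.638 | $\sqrt2$ |

*Table 1: Bases $b$ of running times $O^*(b^n)$ when all cards are dealt. The first two methods are exact at every public state, and the third has the guarantee of Definition 1. Bold entries are optimal up to rounding.*

## 6 Discussion and Conclusions

For up to seven players, sampling a deal on the path of play has the same exponential cost as writing down one range. The same holds for a player's private beliefs at tables of up to eight. The players can arrange for any set partitioning instance to appear at some public state, but they cannot make the states that defeat our sampler likely.

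These results are asymptotic. The polynomial factors are large, and we do not claim that Algorithm 1 is practical with 52 cards. The guarantee also depends on the policy model. If actual play makes public states up to $C$ times as likely as $\pi$ does, the error bound becomes $C\varepsilon$.

Seven is the limit of our analysis, and we have not proved that it is a threshold. The optimal exponent for eight or more players remains open. By Theorem 3, any faster solver for thin lists would improve the bound for all policies at once.

## 7 Supplementary Material

### Estimates for Binomial Coefficients

Let $g(y)=y\ln y$, with $g(0)=0$. For $0\le b\le a\le n$, Stirling's formula gives
$$\ln\binom ab=g(a)-g(b)-g(a-b)+O(\log n). \tag{2}$$
The main term is homogeneous of degree one. It changes by $O(\log n)$ when $a,b$ change by $O(1)$, and by $o(n)$ when they change by $o(n)$.

For $y\ge1$, put $c(y)=g(y)-g(y-1)$. Then $c(1)=0$, and $c'(y)=\ln\frac y{y-1}$ is positive, decreasing and convex. With $\nu=n/k$, define
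$$\bar\rho=\frac1N\sum_{i=0}^{N-1}c(\nu-i),\qquad z_j=\sum_{i=0}^{j-1}c(\nu-i)-j\bar\rho,$$
$$h_j(\sigma)=g(\nu-1)-g(\nu-\sigma)-g(\nu-j-1)+g(\nu-j-\sigma).$$
Writing $\approx$ for equality up to polynomial factors, (2) gives
$$M\approx e^{kc(\nu)},\qquad D\approx e^{kN\bar\rho},\qquad \frac{D_j}{D^{j/N}}\approx e^{kz_j},\qquad \frac{\binom{n-k}{s-k}}{\binom{n-jk-k}{s-k}}\approx e^{kh_j(s/k)}.$$

For $\nu>N$, the sequence $d_i=c'(\nu-i)$, $0\le i<N$, is increasing and convex. Let $\bar d$ be its mean. Then $dz_j/d\nu=\sum_{i<j}(d_i-\bar d)\le0$. Evaluating at $\nu=N$, where $\bar\rho=\ln N$, gives
$$z_j\le(N-j)\ln\frac N{N-j}\qquad(j<N). \tag{3}$$

**Lemma 3.** *Let $N\le7$, $\nu\ge N$ and $1\le j<N$. Put $r=N-j$ and $\sigma=(2r+1)/3$. Then*
$$h_j(\sigma)\le\bar\rho\qquad\text{and}\qquad E_j:=z_j+c(\nu-j)-c(\nu)\le c(\sigma).$$

*Proof.* If $r=1$, then $\sigma=1$, $h_j(1)=0$ and $E_j=\bar\rho-c(\nu)\le0$.

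Suppose $r\ge2$. We first reduce to $\nu=N$. The quantity $\bar\rho$ increases with $\nu$, while
$$\frac{\partial h_j}{\partial\nu}=\ln\frac{\nu-1}{\nu-\sigma}-\ln\frac{\nu-j-1}{\nu-j-\sigma}\le0 .$$
Also, $dE_j/d\nu=\sum_{i=1}^j(d_i-\bar d)\le0$. Indeed, the mean of $d_1,\dots,d_j$ is at most that of $d_1,\dots,d_{N-2}$ by monotonicity, and the latter is at most $\bar d$ by convexity.

At $\nu=N$,
$$h_j(\sigma)=g(N-1)-g(N-\sigma)-g(r-1)+g(r-\sigma),\qquad E_j=g(N-1)-g(r-1)-j\ln N .$$
The table lists the pairs $(h_j(\sigma),E_j)$ rounded up, and their required bounds $\ln N$ and $c(\sigma)$ rounded down.

| $N$ | $\ln N$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ |
|---|---|---|---|---|---|---|
| 3 | 1.09 | 0.64, 0.29 | | | | |
| 4 | 1.38 | 0.96, 0.53 | 0.79, 0.53 | | | |
| 5 | 1.60 | 1.17, 0.72 | 1.28, 0.95 | 0.87, 0.64 | | |
| 6 | 1.79 | 1.33, 0.89 | 1.63, 1.29 | 1.46, 1.17 | 0.91, 0.72 | |
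| 7 | 1.94 | 1.46, 1.03 | 1.91, 1.59 | 1.91, 1.62 | 1.58, 1.32 | 0.94, 0.76 |
| $c(\sigma)$ | | 1.12 | 1.59 | 1.90 | 2.14 | 2.34 |

Both inequalities hold in every case. ∎

### Proofs of Theorems

**Theorem 1** (lower bounds in Oh Hell).

*Proof.* Take the frontier after $\tau=\lceil2n/\ln n\rceil$ tricks. Fix the bids independently of the hands. Choose a deterministic policy $\pi$ by selecting a uniformly random legal card, independently for every hand and public state.

The joint law of $(x,S,\pi)$ can be generated as follows. Deal $x$, and produce $S$ by uniformly random legal card play. Draw an independent random policy $\pi'$ of the same kind. Obtain $\pi$ by overwriting the entries of $\pi'$ that were visited in play with the cards played.

*The deal is determined.* Fix a player $i$ and a hand $H\ne x_i$. Suppose $i$ played $\tau_a$ cards of suit $a$. Whenever a card is legal, so is every card of that suit in the hand. Hence $H$ reproduces $i$'s plays with probability at most
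$$\prod_a\frac1{\tau_a!}\le\frac{4^\tau}{\tau!}=e^{-(2-o(1))n}.$$
There are at most $N2^n$ pairs $(i,H)$. So with probability $1-o(1)$, $x$ is the only deal of positive weight.

*The deal is hidden.* Let the *class* of $x$ consist of the deals that have the same owners for the played cards and the same suit lengths for every player. The probability of $S$ under uniformly random play is constant on a class. Thus $x$ is uniform given $S$ and its class.

There are polynomially many tables of suit lengths. With probability $1-o(1)$, the table of $x$ is therefore shared by at least $D/\mathrm{poly}(n)$ deals, and each player's suit lengths are shared by at least $M/\mathrm{poly}(n)$ hands. These counts are products of binomial coefficients. By (2), removing the $o(n)$ played cards changes them by factors $e^{o(n)}$.

Since $M,D=e^{\Theta(n)}$, the class has $D^{1-o(1)}$ deals with probability $1-o(1)$, and each player's hand is then uniform over $M^{1-o(1)}$ possibilities within it.

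(a) Suppose the generator makes at most $m$ queries. Its run on $(S,\pi')$ is independent of $x$ given $S$. So the probability that it queries some player's true hand or outputs $x$ is at most $(m+1)M^{-1+o(1)}+o(1)$. Otherwise, its run on $(S,\pi)$ is identical and does not output $x$. Error $1/2$ requires outputting $x$ with probability at least $1/2-o(1)$, so $m\ge M^{1-o(1)}$.

(b) Modify $\pi$ to take a uniformly random legal action with probability $2^{-n^2}$. With probability $1-o(1)$, play is unchanged, $w(x)=1-o(1)$, and every other deal has weight at most $2^{-n^2}$. In that case $\mu_S(x)=1-o(1)$.

The Gibbs sampler proposes a deal uniformly from those with a neighboring suit length assignment. Its initial state and each proposal are therefore uniform on a union of classes. When the class of $x$ is large as above, the sampler visits $x$ within $m$ transitions with probability at most $(m+1)D^{-1+o(1)}$. Averaging over the random policy gives a fixed policy with the claimed property. ∎

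**Lemma 1** (the inequality for fractional partitions).

*Proof.* Let $\Phi(S)$ be the product in the statement, so $\Phi=1$ at the root. Suppose $i$ acts at $S$, and write $Sa$ for the children of $S$. If $i\notin J$, then $p_J(Sa)=p_J(S)$. If $i\in J$, then $\sum_ap_J(Sa)\le p_J(S)$. Since $\sum_{J\ni i}\alpha_J=1$, Hölder's inequality gives
$$\sum_a\prod_{J\ni i}p_J(Sa)^{\alpha_J}\le\prod_{J\ni i}\Big(\sum_ap_J(Sa)\Big)^{\alpha_J}\le\prod_{J\ni i}p_J(S)^{\alpha_J}.$$
Thus $\sum_a\Phi(Sa)\le\Phi(S)$. Induction from the frontier to the root completes the proof. ∎

**Theorem 2** (one number per player).

*Proof.* For reachable $S$, we have $p_J(S)\ge P^\pi(S)>0$ for every $J$. Choose the real numbers $\ln q_i(S)$ to minimize their sum, subject to $\sum_{i\in J}\ln q_i(S)\ge\ln p_J(S)$ for all nonempty $J$.

The dual linear program maximizes $\sum_J\alpha_J\ln p_J(S)$ over fractional partitions. These form a nonempty bounded polytope that does not depend on $S$. Its vertex set $V$ has size at most $\binom{2^N-1}{N}\le2^{N^2}$. By strong duality,
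$$\prod_iq_i(S)=\max_{\alpha\in V}\prod_Jp_J(S)^{\alpha_J}\le\sum_{\alpha\in V}\prod_Jp_J(S)^{\alpha_J}.$$
Sum over $S$ and apply Lemma 1 to each vertex. ∎

**Theorem 3** (correctness of the thinning sampler).

*Proof.* We obtain error $7\varepsilon$ for $\varepsilon\le1/6$, which suffices after rescaling. Fix a reachable $S$ satisfying (1), and write $\mu=\mu_S$. The other states contribute at most $\varepsilon$ to the error. Set
$$\delta=\frac{\varepsilon}{2^{N+1}},\qquad Q=\Big\lceil4(2/\delta)^N\ln\tfrac1\varepsilon\Big\rceil,\qquad R=\Big\lceil8\ln\tfrac1\varepsilon\Big\rceil,\qquad\gamma=\frac\varepsilon Q,\qquad T'=\frac{8WT}{\gamma\varepsilon}.$$

Let $\ell^*$ be the largest integer with $2^{\ell^*}Z\le(\delta/2)^N$. Positive range values are at least $2^{-t^2}$, so $2^{-Nt^2}\le Z\le D$. We can therefore fix a polynomial $B$ with $|\ell^*|\le B$.

Call a level *low* if $2^\ell Z<\gamma$. Call it *usable* if it is not low and $\ell\le\ell^*$. The level $\ell^*$ is usable.

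*Step 1: the output distribution.* Fix a level $\ell$. Let $s_u(x)$ be the probability that a replay of trial $u$ with $x$ succeeds.

If $\lambda_if_i(x_i)\le1$ for all $i$, a run puts $x$ in its lists with probability $2^\ell w(x)$. Conditioned on this, its lists are distributed as in the replay. Otherwise the run cannot return $x$, and $s_u(x)=0$. In either case, it returns $x$ with probability $2^\ell w(x)s_u(x)$. An attempt therefore accepts $x$ with probability
$$\frac{2^\ell w(x)}W\sum_us_u(x)\prod_{v<u}(1-s_v(x))=\frac{2^\ell Z}W\,\mu(x)\,\big(1-e_\ell(x)\big), \tag{4}$$
where $e_\ell(x)=\prod_u(1-s_u(x))$. An accepted deal thus has a distribution within total variation distance $\mathbb E_\mu e_\ell$ of $\mu$. We show next that $\mathbb E_\mu e_\ell\le3\varepsilon$ at every usable level.

*Step 2: most deals can be isolated.* For nonempty $J\subseteq[N]$ and $x$ in the support of $\mu$, let
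$$Y_J(x)=\frac{\prod_{i\in J}\mu(x_i\mid x_1,\dots,x_{i-1})}{\mu(x_J\mid x_{J^c})}.$$
Then
$$\mathbb E_\mu Y_J=\sum_{x:\,\mu(x)>0}\mu(x_{J^c})\prod_{i\in J}\mu(x_i\mid x_1,\dots,x_{i-1})\le1,$$
as we see by summing out the coordinates in $J$ in decreasing order. By Markov's inequality, $\sum_JY_J(x)\le2^N/\varepsilon$ outside a set of $\mu$-measure at most $\varepsilon$.

For such an $x$, consider the rates $\delta\,\mu(x_i\mid x_1,\dots,x_{i-1})/f_i(x_i)$. Their product is $\delta^N/Z$. Round each down to a power of two, which leaves the product at least $2^\ell$. Then decrease the first until the product is exactly $2^\ell$, and call the result $\lambda$.

The logarithms of these rates have a polynomial bound that does not depend on $S$, $x$ or $\ell$. We take $A$ to be this bound, which also makes $W$ polynomial. Note that $\lambda_if_i(x_i)\le\delta<1$.

In a replay with $x$ and rates $\lambda$, the expected number of deals in the lists that differ from $x$ in exactly the coordinates $J$ is at most
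$$\sum_{\text{deals }y:\ y_{J^c}=x_{J^c}}\ \prod_{i\in J}\lambda_if_i(y_i)=\frac{\prod_{i\in J}\lambda_if_i(x_i)}{\mu(x_J\mid x_{J^c})}\le\delta\,Y_J(x).$$
The sum over $J$ is at most $1/2$. So $x$ is the only deal in the lists with probability at least $1/2$. Without a time limit, the replay succeeds with probability at least $1/4$, whatever the advice.

*Step 3: the time limit rarely matters.* Take any $\lambda$ with product $2^\ell$, and set $\theta_i=\min(1,\lambda_iq_i)$. Given $J$, let $J'=\{i\in J:\theta_i<1\}$. Bound the inclusion probabilities by $\lambda_if_i$ for players in $J'$ and by 1 for the others. The lists of a run then satisfy
$$\mathbb E|L_J|\le D_{|J|}\,p_{J'}(S)\prod_{i\in J'}\lambda_i\le D_{|J|}\prod_{i\in J}\theta_i .$$
Moreover, (1) gives
$$\prod_i\theta_i\le\frac{2^{N^2}\,2^\ell Z}{\varepsilon D}\le\frac{2^{N^2}(\delta/2)^N}{\varepsilon D}\le\frac1D.$$
So the lists are thin. For each $\lambda$, fix advice with expected running time at most $T$.

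With this advice, let $o_\lambda(x)$ be the probability that a replay with no time limit succeeds but takes more than $T'$ solver steps. As in Step 1, a run with no time limit returns $x$ late with probability $2^\ell w(x)o_\lambda(x)$. By Markov's inequality, these probabilities sum to at most $T/T'$. Since the level is not low,
$$\mathbb E_\mu o_\lambda\le\frac T{\gamma T'}=\frac\varepsilon{8W}.$$
Hence, outside a set of $\mu$-measure at most $\varepsilon$, we have $o_\lambda(x)\le1/8$ for all of the level's at most $W$ rate vectors.

Combining this with Step 2, all deals outside a set of measure $2\varepsilon$ have a trial whose replay succeeds with probability at least $1/8$. That trial occurs $R$ times, so $e_\ell(x)\le(7/8)^R\le\varepsilon$. This proves $\mathbb E_\mu e_\ell\le3\varepsilon$.

*Step 4: the algorithm stops at a usable level.* By (4), the probability of accepting at a low level is at most $\sum_{\ell\text{ low}}Q2^\ell Z\le2Q\gamma=2\varepsilon$. At level $\ell^*$, each attempt accepts with probability at least $(\delta/2)^N/(4W)$, so all $WQ$ attempts fail with probability at most $\varepsilon$.

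The error at $S$ is therefore at most $2\varepsilon+\varepsilon+3\varepsilon$. Finally, the algorithm makes polynomially many runs and replays, each costing $O^*(M+T')$. ∎

**Lemma 2** (listing disjoint pairs).

*Proof.* Let $m=\lceil1/\eta\rceil$. Split each of $u$, $k$, $s-k$ and $n-u-s$ into $m$ integers that are as equal as possible. This defines $u_a,k_a,s_a,n_a$ for $a\in[m]$, with $k_a\le s_a\le n_a-u_a$. By (2), each product over $a$ of binomial coefficients below is within a polynomial factor of the same coefficient without subscripts.

In one round, partition the deck uniformly at random into blocks of sizes $n_a$. Keep the sets $U\in\mathcal U$ with $u_a$ cards in each block $a$, and the hands $H\in L$ with $k_a$ cards in each block $a$. A given disjoint pair is kept with probability
$$\frac{\prod_a\binom{n_a}{u_a}\binom{n_a-u_a}{k_a}}{\binom nu\binom{n-u}k}\ge\frac1{\mathrm{poly}(n)}.$$

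For a disjoint pair that is kept, a uniform $s_a$-subset of block $a$ contains $H$'s cards in that block and avoids $U$ with probability
$$\kappa_a=\binom{n_a-u_a-k_a}{s_a-k_a}\Big/\binom{n_a}{s_a}\ge2^{-n_a}.$$
Draw $\lceil1/\kappa_a\rceil\le2/\kappa_a$ such subsets independently in each block. A room is a choice of one draw from every block.

For each $U$, list the rooms that it avoids. For each $H$, list the rooms that contain it. Each list is a Cartesian product over the blocks. We find its factors by scanning the draws in time $O^*(2^{n/m})$, and then output it in polynomial time per room. The expected list lengths for $U$ and $H$ are, respectively, at most
$$\prod_a\frac{2\binom{n_a-u_a}{s_a}}{\binom{n_a-u_a-k_a}{s_a-k_a}}\approx\frac{\binom{n-u}{s}}{\binom{n-u-k}{s-k}}=\frac{\binom{n-u}k}{\binom sk},\qquad\qquad\prod_a\frac{2\binom{n_a-k_a}{s_a-k_a}}{\binom{n_a-u_a-k_a}{s_a-k_a}}\approx\frac{\binom{n-k}{s-k}}{\binom{n-u-k}{s-k}}.$$

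Sort by room and report the pairs that share one. Only disjoint pairs are reported. A disjoint pair that is kept shares at most $2^m$ rooms in expectation, and at least one with probability at least $(1-1/e)^m$. Polynomially many independent rounds give the required success probability. Finally, remove duplicate reports. ∎

**Theorem 4** (at most seven players).

*Proof.* By Theorem 3, it suffices to give a solver of cost $O^*(M^{1+\eta})$. Note that $M\ge2^k$.

If $n\ge2N^2k$, test every tuple in $\prod_iL_i$. For thin lists, their expected number is at most $M^N/D$. This is at most $M$, because
$$D/M^N\ge(1-Nk/n)^{Nk}\ge\big(1-\tfrac1{2N}\big)^{Nk}\ge2^{-k}.$$

Otherwise $n=O(\log M)$, so cost $O^*(e^{\eta n}M)$ suffices after rescaling $\eta$. The advice consists of an ordering of the players and $N-1$ room sizes. Starting from $L_1$, apply Lemma 2 for $j=1,\dots,N-1$ to extend the partial deals found so far by hands in $L_{j+1}$. Here $u=jk$. Any given deal in the lists is found with probability at least $1/2$.

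For thin lists, write $\theta_i=e^{-k\rho_i}$ and order the players so that $\rho_1\ge\dots\ge\rho_N\ge0$. Increasing every $\rho_i$ by $O((\log n)/k)$ costs only polynomial factors, so we may assume $\sum_i\rho_i\ge N\bar\rho$.

Fix $j$, and put $\beta=\min(1,\rho_{j+1}/\bar\rho)$. Then
$$\sum_{i\le j}\rho_i\ge N\bar\rho-(N-j)\beta\bar\rho .$$
If $\beta=1$, this follows from the ordering. If $\beta<1$, it follows because $\rho_i\le\beta\bar\rho$ for $i>j$. Hence $\mathbb E|L_{[j]}|=O^*(e^{ky})$, where
$$y=z_j-(N-j)(1-\beta)\bar\rho=\beta z_j-(1-\beta)\sum_{i=j}^{N-1}c(\nu-i)\le\beta z_j-(1-\beta)c(\nu-j).$$

Take $\sigma$ from Lemma 3, put $\sigma'=1+\beta(\sigma-1)$, and use rooms of size $\lfloor\sigma'k\rfloor$. This size is allowed because $1\le\sigma'\le\sigma\le\nu-j$. The function $c$ is concave. The function $h_j$ is convex, since
$$h_j''(v)=\frac1{\nu-j-v}-\frac1{\nu-v}>0.$$
Both vanish at 1, so $c(\sigma')\ge\beta c(\sigma)$ and $h_j(\sigma')\le\beta h_j(\sigma)\le\beta\bar\rho$.

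We now bound the expectations of the three variable terms in Lemma 2, giving their exponents in units of $k$.

- The $\mathcal U$ term has exponent at most
$$y+c(\nu-j)-c(\sigma')\le\beta\,[\,z_j+c(\nu-j)-c(\sigma)\,]\le c(\nu),$$
by Lemma 3.
- The $L$ term has exponent at most $c(\nu)-\rho_{j+1}+\beta\bar\rho\le c(\nu)$.
- The term $K\le|L_{[j+1]}|$ has exponent at most $z_{j+1}$, by the ordering. If $j+1=N$, this is zero. Otherwise, Lemma 3 for $j+1$ gives $z_{j+1}\le c(\nu)$, because its value of $\sigma$ is at most $\nu-j-1$.

Each term is therefore $O^*(M)$, as required. ∎

**Theorem 5** (any number of players).

*Proof.* We give two deterministic solvers and apply Theorem 3. In both, the advice orders the players so that $\theta_1\le\dots\le\theta_N$. Thus $\theta_1\cdots\theta_j\le D^{-j/N}$ for every $j$.

The first solver builds $L_{[j+1]}$ by testing all pairs in $L_{[j]}\times L_{j+1}$. By independence, the expected number of pairs is at most
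$$D_jM\,D^{-(j+1)/N}\approx e^{k(z_j+z_1)}.$$
By (3), $z_j\le N/e$ and $z_1\le1$. This gives the first bound.

For the second, let $n=Nk$ and consider the sequences of players $I=(1,3,5,\dots)$ and $I'=(1,2,4,6,\dots)$. Build $L_I$ and $L_{I'}$ one player at a time, testing at most $M$ extensions of each partial deal.

A proper prefix of either sequence has length $j\le N/2$, and its $i$th member is at most $2i-1$. The product of $\theta$ over this prefix is therefore at most
$$\theta_1\theta_3\cdots\theta_{2j-1}\le(\theta_1\theta_2\cdots\theta_{2j})^{1/2}\le D^{-j/N}.$$
So the prefix has $O^*(e^{kz_j})$ partial deals in expectation. The function $r\ln(N/r)$ decreases for $r\ge N/2$, so (3) gives $z_j\le(N/2)\ln2$. Both lists are thus built in expected time $O^*(M2^{n/2})$.

A tuple in $L_I$ and a tuple in $L_{I'}$ form a deal exactly when they agree on player 1's hand and the even-numbered players hold precisely the cards unused by the first tuple. Sorting finds such a pair, if one exists, within the same time bound. ∎
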